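# Markovian quantization of an ergodic signal: sphere packings and rotating grids

Claude

*Autonomous unpublished manuscript*

We study the long-time behaviour of the optimal Markovian quantization of an ergodic Euler scheme, when the grid size is fixed and the time step $\delta$ is small. The grids do not approximate the invariant law. Their weights become nearly equal, and their points approach the centres of a packing of balls of diameter $\sqrt{8\delta\log(1/\delta)}$ which is critical for the moment of inertia. For the Ornstein–Uhlenbeck signal on the line, the grids converge to an almost uniform grid. In the plane they need not converge, although the signal is reversible and isotropic. We exhibit an attracting nine-point grid that turns for ever, by an angle of order $\delta^{4/3}$ per step, and we compute the constant.

Keywords: Euler scheme; Markovian quantization; nonlinear filtering; sphere packing; stationary signal; vector quantization

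## 1. Introduction

The signal considered in this paper is the $\mathbb R^d$-valued Euler scheme

$$X_{k+1}=X_k+\delta b(X_k)+\sqrt\delta\,\varepsilon_{k+1},\tag{1.1}$$

where the $\varepsilon_k$ are independent standard Gaussian vectors, independent of $X_0$, and the drift $b$ points towards the origin. Its *Markovian quantization* of size $N\geq2$ is defined by

$$\hat X_0=\mathrm{Proj}_{\Gamma_0}(X_0),\qquad \hat X_{k+1}=\mathrm{Proj}_{\Gamma_{k+1}}\big(\hat X_k+\delta b(\hat X_k)+\sqrt\delta\,\varepsilon_{k+1}\big).\tag{1.2}$$

Here $\mathrm{Proj}_\Gamma$ is the nearest-neighbour projection. Each $\Gamma_k$ is an $N$-point grid minimizing the quadratic quantization error of the vector being projected.

Pagès and Pham (2005) build one approximate nonlinear filter on (1.2), and another on *marginal* quantization, in which $X_k$ itself is projected. They stress that marginal quantization of a stationary signal needs only one grid, and they test it on Ornstein–Uhlenbeck schemes with $\delta=1/250$. This suggests a question about the other method. *Does the Markovian quantization of an ergodic signal also settle on one grid, and what does that grid look like?* Since each grid is fitted to a law that depends on the preceding grid, the question concerns a nonlinear dynamical system on $N$-point probability measures.

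The scheme was introduced by Pagès, Pham and Printems (2004). It has since been developed under the name of recursive quantization: see Pagès and Sagna (2015, 2018) for strong and weak error bounds, Fiorin *et al.* (2019) for product grids, and Lemaire *et al.* (2020) for a model with stationary volatility. Kalogerias and Petropulu (2016) treat filtering with prescribed grids. These works compare $\hat X_k$ with $X_k$ as the grids are refined. We know of no earlier result on the limit of the optimal grids as $k\to\infty$.

We answer the question for fixed $N$ and small $\delta$, when the noise added in one step is small compared with the cells of a marginal grid. Set

$$\ell=\sqrt{8\delta\log(1/\delta)}.$$

In every dimension, the points eventually behave like hard balls of diameter $\ell$ and equal mass, pressed together by the drift (Theorem 3.1). For $b(x)=-x$, the limiting shapes are the critical points of a classical problem of discrete geometry: packing $N$ balls with least second moment (Graham and Sloane 1990; Sloane *et al.* 1995). For this drift the grids converge when $d=1$ (Theorem 4.1). When $d=2$ they may instead approach a uniform rotation, whose speed is given by an electrical network on the contact graph of the packing (Theorem 4.2 and Corollary 5.1).

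Several ingredients come from other subjects. Sums of the smallest weights are used as Lyapunov functions in the theory of consensus (Hendrickx and Tsitsiklis 2013). Our limiting motion is the contact flow studied by Maury and Venel (2011). The passage from this flow to infinite time follows a standard argument in stochastic approximation (Benaïm 1999).

Section 2 gives an expansion of one step of (1.2), proved in Appendix A. Section 3 establishes the collapse onto packings. Section 4 identifies the steady regimes, and Section 5 works out the rotating example.

We end with some notation. Constants $c,C>0$ may change from line to line and depend on neither $\delta$ nor $k$. The symbol $o(1)$ refers to $\delta\to0$, and $\delta$ is always taken small enough. In the plane, $R_\theta$ is the rotation of angle $\theta$ and $z\wedge z'=\det(z,z')$.

## 2. Markovian quantization with a small step: preliminaries

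We make two assumptions.

**(A1)** The drift $b$ is Lipschitz, $x\cdot b(x)\leq-c|x|^2$ for all $x$, and $b$ is differentiable at $0$ with $\alpha:=-Db(0)$ symmetric.

**(A2)** For some $M$ independent of $\delta$, the $N$ points of $\Gamma_0$ have norms at most $M$, mutual distances at least $\ell/M$, and weights at least $1/M$.

Under (A1), $\alpha$ is positive definite. Assumption (A2) holds for any fixed optimal grid of a fixed initial law with at least $N$ points in its support. By scaling, it also holds in the stationary case $b(x)=-x$, $X_0\sim\mathcal N(0,I_d/(2-\delta))$.

We measure lengths in units of $\sqrt\delta$. Put $L=\ell/\sqrt\delta$, so that $e^{-L^2/8}=\delta$, and let $T(z)=z+\sqrt\delta\,b(\sqrt\delta z)$. By (A1),

$$[T-\mathrm{id}]_{\rm Lip}\leq C\delta,\qquad |T(z)|\leq(1-c\delta)|z|,\qquad T(z)=z-\delta\alpha z+o(\delta L)\ \text{ if }|z|=O(L).\tag{2.1}$$

If $\Gamma_k=(\gamma_1,\dots,\gamma_N)$, the *state* at time $k$ is $(x,p)$, where $x_i=T(\gamma_i/\sqrt\delta)$ and $p_i=\mathbb P(\hat X_k=\gamma_i)$. A superscript $+$ denotes the value of a quantity one step later.

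To perform a step, let $Z=x_\iota+\varepsilon$, where $\iota$ has law $p$ and $\varepsilon$ is an independent standard Gaussian vector. Let $x'$ be an optimal grid for $Z$, with Voronoi cells $C_j(x')$. Then

$$x_j^+=T(x_j'),\qquad p_j^+=\sum_ip_i\hat P^{ij},\qquad \hat P^{ij}=\mathbb P(x_i+\varepsilon\in C_j(x')).$$

Optimal grids for $Z$ exist, have $N$ distinct points, and satisfy the centroid condition (Graf and Luschgy 2000, Section 4):

$$\mathbb E[Z\mid Z\in C_j(x')]=x_j'.\tag{2.2}$$

For a standard real Gaussian variable $g$, define

$$q(r)=\mathbb P(g>r/2),\qquad w(r)=\mathbb E(g-r/2)_+,\qquad U(r)=\mathbb E(g-r/2)_+^2 .$$

Then $U'=-w$ and $U''=q/2$. As $r\to\infty$,

$$U(r)\sim\frac{16}{\sqrt{2\pi}\,r^3}e^{-r^2/8},\qquad w(r)\sim\frac r4U(r),\qquad q(r)\sim\frac{r^2}8U(r).\tag{2.3}$$

With a state we associate $h_{ij}=|x_i-x_j|$, $h=\min_{i\neq j}h_{ij}$, $q_{ij}=q(h_{ij})$, and

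$$\mathcal E=\sum_{i<j}(p_i+p_j)U(h_{ij}),\qquad \omega=e^{-h^2/7}.$$

We write $\nabla_i\mathcal E$ for the gradient of $\mathcal E$ in $x_i$.

**Lemma 2.1.** *Let $a>0$. If $\min_ip_i\geq a$ and $h$ is large enough in terms of $a,N,d$, then the optimal grid is unique. It can be labelled as $x'=x+v$ with $|v|+|p^+-p|=O(e^{-h^2/9})$, and*

$$p_i^+-p_i=\sum_{j\ne i}q_{ij}(p_j-p_i)+O(\omega),\tag{2.4}$$

$$p_iv_i=-\nabla_i\mathcal E+\frac12\sum_{j\neq i}q_{ij}(p_j-p_i)(x_j-x_i)+O(\omega).\tag{2.5}$$

*Both remainders have local Lipschitz constants $O(\omega)$ in $(x,p)$. Moreover, for $i\neq j$ and $\pi_{ij}=\mathbb P(x_i+\varepsilon\in C_j(x))$,*

$$\hat P^{ij}=\pi_{ij}+O(e^{-2h^2/9})=q_{ij}+O(\omega).\tag{2.6}$$

We use this labelling throughout. Thus the weights diffuse, while the points repel each other through $\mathcal E$. The difficulty is the second term of (2.5). It makes points of unequal weight attract each other, and it can exceed the repulsion by a factor of order $h^2$.

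We shall also use the following consequence of the variance identity. If $z_1,z_2,z_3$ lie in a ball of radius $r$ and $(\lambda_1,\lambda_2,\lambda_3)$ is a probability vector, then

$$r^2\geq\sum_{i<j}\lambda_i\lambda_j|z_i-z_j|^2.\tag{2.7}$$

## 3. Collapse onto a sphere packing

### 3.1. The result

A *packing* is a configuration $y\in(\mathbb R^d)^N$ with $|y_i-y_j|\geq1$ for $i\neq j$. Pairs at distance $1$ are its *contacts*. The packing is *balanced* if there are *stresses* $\sigma_{ij}=\sigma_{ji}\geq0$, vanishing off the contacts, such that

$$\alpha y_i=\sum_j\sigma_{ij}(y_i-y_j),\qquad i=1,\dots,N.\tag{3.1}$$

These are the Kuhn–Tucker conditions for minimizing $I(y)=\frac12\sum_iy_i\cdot\alpha y_i$ over packings. Let $\mathcal B$ be the set of balanced packings.

**Theorem 3.1.** *Assume* (A1) *and* (A2).

(a) *There are $C,\beta>0$ such that, for small $\delta$, the grid $\Gamma_k$ lies in the ball of radius $C\ell$ about $0$ for all $k\geq C\delta^{-1}\log(1/\delta)$, and its weights are within $\delta^\beta$ of $1/N$ for all large $k$. Furthermore,*

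$$\lim_{\delta\to0}\ \limsup_{k\to\infty}\ \mathrm{dist}(\Gamma_k/\ell,\mathcal B)=0.$$

(b) *Suppose that the initial weights are within $\delta^{1/10}$ of $1/N$, and that $\Gamma_0/\ell$ is a packing which tends to $y^0$ as $\delta\to0$. Let $\mathcal K$ be the connected component of $y^0$ in the set of packings with $I\leq I(y^0)$. Then $\sup_k\mathrm{dist}(\Gamma_k/\ell,\mathcal K)\to0$.*

*Remark 3.1.* Part (b) is a converse to (a). It shows, for instance, that packings of least moment of inertia do occur as long-time shapes.

*Remark 3.2.* The Markovian quantized filter at time $k$ is carried by $\Gamma_k$. For $k\geq C\delta^{-1}\log(1/\delta)$, its value on a Lipschitz function $f$ is therefore $f(0)+O(\ell)$, whatever the observations. The marginal grid of a stationary signal suffers no such collapse.

The proof rests on three lemmas. The first controls one step, the second shows that the weights equalize, and the third gives bounds valid for all time.

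### 3.2. A priori estimates

Set $\Psi=\sum_{i<j}|p_i-p_j|\in[0,N]$ and $J=\omega+\sum_{i<j}q_{ij}|p_i-p_j|$.

**Lemma 3.1.** *Under the conditions of Lemma 2.1,*

$$J\leq\Psi-\Psi^++C\omega,\tag{3.2}$$

$$v_i=-\nabla_i\mathcal E/p_i+O(hJ),\qquad |v|\leq Ch(\mathcal E+J).\tag{3.3}$$

*If $h>2L$, then $\mathcal E,\mathcal E^+,J$ and $|v|$ are at most $\delta^2$. If $h\leq2L$, then*

$$\mathcal E^+-\mathcal E\leq h^2\mathcal E\,(-c\,\mathcal E+C\delta+CJ).\tag{3.4}$$

**Proof.** The number $\Psi$ is the maximum of $m\cdot p$ over the permutations $m$ of $(2i-N-1)_{i\leq N}$. Choose $m$ optimal for $p^+$. By (2.4),

$$\Psi^+-\Psi\leq m\cdot(p^+-p)=-\sum_{i<j}q_{ij}(m_i-m_j)(p_i-p_j)+O(\omega).$$

Now $(m_i-m_j)(p_i^+-p_j^+)\geq2|p_i^+-p_j^+|$ and $q_{ij}|p^+-p|=O(\omega)$. This gives (3.2).

Next we show that

$$ch\mathcal E\leq|\nabla\mathcal E|\leq Ch\mathcal E.\tag{3.5}$$

Since $\mathcal E$ is comparable to $U(h)$, the upper bound follows from (2.3). For the lower bound, consider the bisecting hyperplane of a closest pair, with unit normal $e$. Let $S$ be the set of indices strictly on its positive side. Pairs inside $S$ cancel, so

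$$-\sum_{i\in S}e\cdot\nabla_i\mathcal E=\sum_{i\in S,\,j\notin S}(p_i+p_j)w(h_{ij})\frac{e\cdot(x_i-x_j)}{h_{ij}}\geq2a\,w(h).$$

This proves (3.5). Pairs with $h_{ij}>2h$ contribute $O(e^{-h^2/3})=O(\omega\mathcal E)$ to each of $\mathcal E$, $\mathcal E^+$, $\nabla\mathcal E$ and (2.5). Hence (3.3) holds. The case $h>2L$ is immediate.

Let $h\leq2L$ and $h_{ij}\leq2h$. In one step, $x_i-x_j$ changes by $v_i-v_j+O(\delta h)$, which has norm at most $1/h$. Along this displacement the Hessian of $U(|\cdot|)$ is $O(h^2\mathcal E)$. Also $|v|^2=O(\omega)$ and $|p^+-p|=O(J)$. Taylor's formula gives

$$\mathcal E^+-\mathcal E=\nabla\mathcal E\cdot v+O\big(h^2\mathcal E(\delta+J)\big),$$

and (3.4) follows from (3.3) and (3.5). □

The error in (2.4) could accumulate over infinite time. To prevent this, we need an estimate relative to the flux through each cut. Given $c_0\in(0,1/2]$, put $\eta=e^{-c_0^2L^2/50}$. This is a positive power of $\delta$, and $\eta\geq\delta^{1/10}$. For $t\leq1/N$ define

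$$\Lambda_t(p)=\min_{S\subset\{1,\dots,N\}}\Big[\sum_{i\in S}(p_i-t)+\eta|S|(N-|S|)\Big]\leq0.$$

Note that $\min_ip_i\geq t-\eta$ implies $\Lambda_t(p)=0$, which in turn implies $\min_ip_i\geq t-N\eta$.

**Lemma 3.2.** *Fix $a,c_0,K$. For small $\delta$ there is $\zeta(\delta)>0$ such that, whenever $\min_ip_i\geq a$, $h\geq c_0L$ and $|x|\leq KL$,*

$$\Lambda_t(p^+)\geq\min\{0,\Lambda_t(p)+\zeta(\delta)\}.$$

**Proof.** Suppose that $\Lambda_t(p^+)<0$, and let $S$ attain this minimum. Then $S$ is neither empty nor full. Comparing $S$ with $S\setminus\{i\}$ and $S\cup\{j\}$ gives $p_j^+-p_i^+\geq2\eta$ for $i\in S$, $j\notin S$. Hence $p_j-p_i\geq\eta$ for these pairs.

Let $h_S$ be the least distance $h_{ij}$ across the cut. Fix $i$, and let $A_j$ be the event that $x_i+\varepsilon$ is closer to $x_j'$ than to $x_i'$. We have $\mathbb P(A_j)=q_{ij}(1+O(L|v|))=q_{ij}(1+o(\eta))$.

The indicator that the label crosses the cut is the sum of $\mathbf 1_{A_j}$ over $j$ on the other side, unless some such $A_j$ occurs together with a second event $A_l$. In that case $x_i,x_j,x_l$ lie in a ball of radius $|\varepsilon|+2|v|$. Apply (2.7), giving weight $1/2$ to the point that is alone on its side and $1/4$ to the others. We obtain

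$$(|\varepsilon|+2|v|)^2\geq h_S^2/4+h^2/16.$$

This event has probability at most $CL^de^{-h_S^2/8-h^2/32}=o(\eta\,q(h_S))$. Consequently

$$\sum_{i\in S}(p_i^+-p_i)=\sum_{i\in S,\,j\notin S}q_{ij}(p_j-p_i)+o(\eta\,q(h_S))\geq\tfrac12\eta\,q(2KL)=:\zeta(\delta).\qquad□$$

**Lemma 3.3.** *There are constants $c_0,K,C$ and times $k_0\leq C\delta^{-1}\log(1/\delta)$ and $k_1<\infty$ with the following properties. We have $h\geq c_0L$ at all times, and $|x|\leq KL$ from time $k_0$ on. From time $k_1\geq k_0$ on,*

$$\max_i|p_i-1/N|\leq N^2\eta,\qquad \mathcal E\leq C\delta,\qquad J\leq\delta^c\mathcal E.\tag{3.6}$$

*In the situation of Theorem 3.1*(b)*, one may take $k_0=k_1=0$.*

**Proof.** We argue up to the first time at which $\min_ip_i<1/(2M)$ or $h<\sqrt L$. Before that time Lemma 3.1 applies and $\omega=o(\mathcal E)$. Steps 1 and 3, with the one-step bounds of Lemma 2.1, show that this time never comes.

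*Step 1: separation.* Let $G=\log(1/\mathcal E)$, which is comparable to $h^2$. If $\mathcal E\geq C_1\delta$ with $C_1$ large, then (3.4) gives

$$\log G^+-\log G\geq c\,\mathcal E-CJ.$$

By (3.2), the quantity $\log G-C\Psi$ does not decrease in such a step. As $\Psi$ is bounded, $G$ loses at most a constant factor during a run of such steps. A run begins either at time $0$, when $h\geq L/(2M)$, or just after a state with $\mathcal E<C_1\delta$, in which case $h\geq L/2$. Therefore $h\geq c_0L$ throughout, and $\omega\leq\delta^c\mathcal E$.

*Step 2: confinement.* Let $V=L^{-2}\log(1+\mathcal E/\delta)\in[0,1]$. Using Lemma 3.1 and $\mathcal E^2/(\mathcal E+\delta)\geq\mathcal E-\delta$, we obtain, whether or not $h\leq2L$,

$$V^+-V\leq-c\,\mathcal E+C\delta+CJ.$$

By (3.2), a suitable positive combination $\Theta$ of $V$ and $\Psi$ is bounded and satisfies

$$\mathcal E+J\leq\Theta-\Theta^++C\delta.\tag{3.7}$$

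Now (2.1) and Lemma 3.1 give $|x^+|\leq(1-c\delta)|x|+CL(\mathcal E+J+\delta)$. So $Y=|x|/L+C\Theta$ satisfies $Y^+\leq(1-c\delta)Y+C'\delta$. Hence

$$|x(k)|\leq(1-c\delta)^k|x(0)|+CL,$$

which provides $K$ and $k_0$.

*Step 3: weights.* By (2.4), $\min_ip_i$ decreases by at most $C\omega\leq C\delta^c\mathcal E$ in a step. By (3.7), its total decrease before $k_0$ is $o(1)$.

From $k_0$ on, apply Lemma 3.2 with $t=\min_ip_i(k_0)$. Then $\Lambda_t$ stays equal to $0$, and all weights remain above $1/M-o(1)$. Applied with $t=1/N$, the lemma shows that $\Lambda_{1/N}$ reaches $0$ in finite time and stays there. This gives the first bound in (3.6). It also gives $J\leq\omega+C\eta L^2\mathcal E\leq\delta^c\mathcal E$.

*Step 4: energy.* The term $J$ can now be absorbed in (3.4). Thus $\mathcal E$ decreases geometrically while it exceeds a large multiple of $\delta$, and it can never jump to more than twice that level from below. So $\mathcal E\leq C\delta$ eventually.

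In case (b), we have $|x|=O(L)$, $\Lambda_{1/N}(p)=0$ and $\mathcal E=O(\delta)$ already at time $0$. □

### 3.3. Proof of Theorem 3.1

The assertions on the radius and the weights follow from Lemma 3.3. For $k\geq k_1$, put $y(k)=x(k)/L=\Gamma_k/\ell+O(\delta)$, and define

$$\sigma(r)=\frac{2w(r)}{\delta r}\sim\frac{8}{\sqrt{2\pi}}\,\frac{e^{-r^2/8}}{\delta r^3}\qquad(r\to\infty).\tag{3.8}$$

By (3.6), the numbers $\sigma(h_{ij})$ are bounded. Hence $|y_i-y_j|\geq1-o(1)$. Also $\sigma(h_{ij})=o(1)$ when $|y_i-y_j|$ exceeds $1$ by a fixed amount. From (2.1), (3.3) and (3.6), uniformly in $k\geq k_1$,

$$y_i^+-y_i=\delta\Big[-\alpha y_i+\sum_{j\ne i}\sigma(h_{ij})(y_i-y_j)+o(1)\Big].\tag{3.9}$$

*The limiting flow.* Take any sequence $\delta\to0$ and any times $k\geq k_1$. Along a subsequence, the paths $t\mapsto y(k+\lfloor t/\delta\rfloor)$ converge uniformly on $[0,1]$ to a Lipschitz path of packings, and the coefficients $\sigma(h_{ij})$ converge weakly-\* in $L^\infty$. The limit satisfies

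$$\dot y_i=-\alpha y_i+\sum_j\sigma_{ij}(t)(y_i-y_j),$$

with symmetric $\sigma_{ij}(t)\geq0$ vanishing off the contacts. At almost every time of contact, $(y_i-y_j)\cdot(\dot y_i-\dot y_j)=0$. Taking the scalar product with $\dot y$ gives $\frac{d}{dt}I(y)=-|\dot y|^2$. So $I$ is non-increasing, and $I(y(1))<I(y(0))$ unless $y(0)\in\mathcal B$.

Let $n=\lfloor1/\delta\rfloor$. Arguing by contradiction, we obtain two statements, both uniform in $k\geq k_1$.

(i) $I(y(k+j))\leq I(y(k))+o(1)$ for $0\leq j\leq n$.

(ii) For each $r>0$ there is $\kappa>0$ such that, for small $\delta$, $\mathrm{dist}(y(k),\mathcal B)\geq r$ implies $I(y(k+n))\leq I(y(k))-\kappa$.

*Critical values.* The set $\mathcal B$ is semialgebraic, hence a finite union of connected smooth manifolds (Bochnak *et al.* 1998, Chapter 2). Along a smooth curve in $\mathcal B$, (3.1) gives

$$\frac d{dt}I=\frac12\sum_{i<j}\sigma_{ij}\frac d{dt}|y_i-y_j|^2=0,$$

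because each contact distance is at its minimum. Thus $I(\mathcal B)$ is finite.

Fix $\lambda\notin I(\mathcal B)$. For small $\delta$ and all $k\geq k_1$,

$$I(y(k))\leq\lambda\quad\Longrightarrow\quad I(y(k+n))\leq\lambda.\tag{3.10}$$

Indeed, (ii) applies when $I(y(k))$ is close to $\lambda$, and (i) applies otherwise.

*Conclusion.* Fix $r>0$, with $\kappa$ as in (ii). Choose finitely many levels outside $I(\mathcal B)$, spaced less than $\kappa$ apart, across the bounded range of $I(y(k))$. Whenever $\mathrm{dist}(y(k),\mathcal B)\geq r$, one of these levels is crossed downwards between times $k$ and $k+n$. By (3.10), each level is crossed at most once in each residue class modulo $n$. There are therefore only finitely many such $k$, which proves (a).

In case (b), $k_1=0$. By (i) and (3.10), $\sup_kI(y(k))\leq I(y^0)+o(1)$. So $y(k)$ stays within $o(1)$ of the set of packings with $I\leq I(y^0)$. This set is compact and semialgebraic, so it has finitely many components, at positive distances from each other. The steps of $y(k)$ are $O(\delta)$, so it stays near $\mathcal K$. □

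## 4. Steady regimes for the Ornstein–Uhlenbeck signal

### 4.1. The results

From now on $b(x)=-x$ and $d\leq2$.

**Theorem 4.1.** *Let $d=1$ and assume* (A2)*. For small $\delta$, the grids and their weights converge as $k\to\infty$, and the limit does not depend on the initial state. The limiting weights are $1/N+O(\delta^\beta)$. The gap $g_i$ between the $i$th and $(i+1)$th limiting points satisfies*

$$\frac{g_i^2}{8\delta}=\log\frac1\delta-\frac32\log\log\frac1\delta-\log\big(2\sqrt\pi\,i(N-i)\big)+o(1).$$

*Remark 4.1.* The limiting variance of $\hat X_k$ is thus equivalent to $\frac23(N^2-1)\,\delta\log(1/\delta)$. That of $X_k$ is $1/(2-\delta)$.

Call a balanced packing $y^*$ *isostatic* if:

- it has exactly $dN-d(d+1)/2$ contacts;
- the gradients of the contact lengths are linearly independent;
- its stresses $\sigma^*_{ij}$, which are then unique, are positive on all contacts.

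By the inverse function theorem, the contact lengths are then coordinates near $y^*$ modulo rigid motions. In particular, the contact graph is connected.

For an isostatic packing in the plane, set

$$s_{ij}=\sum_l(\sigma^*_{ij}\sigma^*_{il}\sigma^*_{jl})^{4/9}\log\frac{\sigma^*_{il}}{\sigma^*_{jl}},\tag{4.1}$$

where $l$ ranges over the indices for which $i,j,l$ touch pairwise. Define currents $Q_{ij}$ by Kirchhoff's laws:

$$Q_{ij}=\sigma^*_{ij}(\phi_i-\phi_j)+s_{ij},\qquad \sum_jQ_{ij}=0.\tag{4.2}$$

Since $s$ is antisymmetric, these equations determine the potential $\phi$ up to a constant. Finally, put

$$\vartheta(y^*)=-\frac{3\sqrt3}{4(2\pi)^{1/3}}\ \frac{\sum_{i<j}Q_{ij}\,y_i^*\wedge y_j^*}{\sum_i|y_i^*|^2}.\tag{4.3}$$

**Theorem 4.2.** *Let $d=2$ and let $y^*$ be isostatic. There are grids $\Gamma^\delta$ with $\Gamma^\delta/\ell\to y^*$, and angles*

$$\theta_\delta=(\vartheta(y^*)+o(1))\,\delta^{4/3},$$

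*with the following property. Let $X_0$ be uniformly distributed on the points of any fixed configuration close enough to $y^*$. Then, for small $\delta$, the weights converge, and there is an angle $\psi$ such that*

$$\Gamma_k-R_{k\theta_\delta+\psi}\Gamma^\delta\to0\qquad(k\to\infty).$$

Three more lemmas are needed. The first produces an attracting steady regime. The second is an exact conservation law: any circulation of mass through the grid must be offset by a rotation of the grid. The third computes the source of this circulation.

### 4.2. Proofs

**Lemma 4.1.** *Let $y^*$ be isostatic. For small $\delta$ there is a state $(x^\delta,p^\delta)$ which one step maps to $(R_{\theta_\delta}x^\delta,p^\delta)$, and for which*

$$x^\delta/L\to y^*,\qquad p_i^\delta\to1/N,\qquad \sigma(h_{ij})\to\sigma_{ij}^*,\qquad\theta_\delta\to0.$$

*Suppose that* (A2) *holds and that, for all large $k$, $y(k)$ is within $o(1)$ of a rotation of $y^*$. Then $p(k)\to p^\delta$ and $x(k)-R_{k\theta_\delta+\psi}x^\delta\to0$ for some $\psi$. When $d=1$, all rotations are read as the identity.*

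**Proof.** Here $T(z)=(1-\delta)z$. By (2.2), the mean $\sum_ip_ix_i$ is multiplied by $1-\delta$ at each step. The step commutes with rotations, and translating a state only translates its successor. Hence the *shape*, meaning the state modulo rigid motions, evolves autonomously.

As coordinates for the shape we take $\xi_e=\log\sigma(h_e)$, for the contacts $e$ of $y^*$, and $u_i=L^3(p_i-1/N)$. Let $\xi_e^*=\log\sigma_e^*$, and let $D$ be the Jacobian matrix of the contact lengths at $y^*$. Then (3.1) reads $y^*=D^{\mathsf T}\sigma^*$, and $\Sigma=DD^{\mathsf T}$ is positive definite. Put $\tau=\delta L^2/4$.

We first work on a fixed ball about $(\xi^*,0)$, where $o(1)$ denotes a function whose supremum and Lipschitz constant both tend to $0$. For $r\sim L$, we have $(\log\sigma)'(r)\sim(\log q)'(r)\sim-L/4$ and $(\log\sigma)''(r)=o(L^2)$. So we can choose a representative of the shape with $x/L=y^*+o(1)$, and $q_e=\tau(e^{\xi_e}+o(1))$.

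The pairs not in contact, and the remainders in Lemma 2.1, are $O(\delta^{1+c})$ in Lipschitz norm. The second term of (2.5) is $O(\tau L^{-2})=o(\delta L)$. Therefore

$$x^+-x=\delta L\,\big[D^{\mathsf T}(e^\xi-\sigma^*)+o(1)\big].$$

Together with (2.4), this gives

$$\xi^+=\xi-\tau\big[\Sigma(e^\xi-\sigma^*)+o(1)\big],\qquad u_i^+=u_i-\tau\Big[\sum_{j\sim i}e^{\xi_{ij}}(u_i-u_j)+o(1)\Big],\tag{4.4}$$

where $j\sim i$ denotes contact.

Use the Euclidean norm with square $\xi\cdot\Sigma^{-1}\xi+|u|^2$, on the space $\sum_iu_i=0$. The main terms in the brackets vanish at $(\xi^*,0)$, and their derivative there is positive definite for this norm. On a small fixed ball, (4.4) is therefore a contraction with ratio $1-c\tau$, which moves the centre by $o(\tau)$. It maps the ball into itself and has a unique fixed point there, at distance $o(1)$ from the centre. We take for $(x^\delta,p^\delta)$ the representative of this shape translated to have mean zero. Its successor has the same shape and mean zero, so it is a rotation of it, by an angle $o(1)$.

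Now consider the given trajectory at large times. By (3.6), $u=o(1)$ and $e^\xi$ is bounded. By (3.9), the first equation of (4.4) holds with a uniformly small remainder. Outside any fixed neighbourhood of $\xi^*$,

$$(\xi-\xi^*)\cdot(e^\xi-e^{\xi^*})\geq c|\xi-\xi^*|.$$

So $(\xi-\xi^*)\cdot\Sigma^{-1}(\xi-\xi^*)$ decreases by at least $c\tau$ per step until the shape enters the ball. From then on the shape converges geometrically, as does the mean. The angle gained in one step is a Lipschitz function of the shape, so the accumulated angle minus $k\theta_\delta$ converges. □

**Proof of Theorem 4.1.** Order the points of a balanced packing on the line. Summing (3.1) gives $\sum_jy_j=0$ and $\sigma_{i,i+1}=-\sum_{j\leq i}y_j>0$. So all neighbours touch, $y_i=i-(N+1)/2$, and $\sigma_{i,i+1}=i(N-i)/2$. This packing is isostatic. Theorem 3.1(a) and Lemma 4.1 give the convergence, and the formula for $g_i$ follows from (3.8). □

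**Lemma 4.2.** *In the plane, every step satisfies $\sum_{i,j}p_i\hat P^{ij}\,x_i\wedge x_j'=0$.*

**Proof.** Almost everywhere, $\mathrm{Proj}_{x'}$ is the gradient of the Lipschitz function $f(z)=\max_j(x_j'\cdot z-|x_j'|^2/2)$. The quantity $\mathbb Ef(x_\iota+R_t\varepsilon)$ does not depend on $t$. Differentiating at $t=0$ gives $\mathbb E[\varepsilon\wedge\mathrm{Proj}_{x'}(Z)]=0$. By (2.2), also $\mathbb E[Z\wedge\mathrm{Proj}_{x'}(Z)]=0$. Subtracting the two identities gives the claim. □

**Lemma 4.3.** *Let $d=2$ and $\kappa_0=\frac{3\sqrt3}{4}(2\pi)^{-1/3}$. In the state $(x^\delta,p^\delta)$,*

$$\hat P^{ij}-\hat P^{ji}=\kappa_0\,\delta^{4/3}(s_{ij}+o(1)).$$

**Proof.** By (2.6), we may replace $\hat P^{ij}$ by $\pi_{ij}$, with error $O(\delta^{16/9+o(1)})$. Consider the sectors

$$W_{lji}=\{z:|z-x_l|<|z-x_j|<|z-x_i|\}.$$

Then $\pi_{ij}=q_{ij}-\mathbb P(x_i+\varepsilon\in\bigcup_lW_{lji})$.

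For fixed $c>0$, the event $|\varepsilon|>(3^{-1/2}+c)L$ has probability $o(\delta^{4/3})$. Take $c$ small. Outside this event, (2.7) with equal weights shows that $x_i+\varepsilon\in W_{lji}$ forces $i,j,l$ to touch pairwise in $y^*$. Two different indices $l$ cannot occur together, since four equal discs cannot touch pairwise. So, up to $o(\delta^{4/3})$, the difference $\pi_{ij}-\pi_{ji}$ is the sum over contact triangles $\{i,j,l\}$ of

$$\Delta=\mathbb P(x_j+\varepsilon\in W_{lij})-\mathbb P(x_i+\varepsilon\in W_{lji}).$$

Let the triangle $x_ix_jx_l$ have circumcentre $z_0$, circumradius $r\sim L/\sqrt3$, and angles $\chi_i,\chi_j,\chi_l$. The sectors $W_{lji}$ and $W_{lij}$ have apex $z_0$ and openings $\chi_j$ and $\chi_i$ respectively.

Reflect $W_{lij}$ in the bisector of $x_i$ and $x_j$. Its image shares one side with $W_{lji}$ and lies on the same side of that bisector. Hence $\Delta$ is the signed mass, under $\mathcal N(x_i,I_2)$, of a thin sector of angle $\chi_i-\chi_j$. As the triangle is nearly equilateral, the directions of this thin sector are within $o(1)$ of that of $z_0-x_i$. In polar coordinates about $z_0$,

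$$\Delta=(1+o(1))\frac{\chi_i-\chi_j}{2\pi}\int_0^\infty e^{-(r+t)^2/2}\,t\,dt=(1+o(1))(\chi_i-\chi_j)\frac{e^{-r^2/2}}{2\pi r^2}.\tag{4.5}$$

By (3.8), each side $e$ of the triangle satisfies

$$e^{-h_e^2/8}\sim\frac{\sqrt{2\pi}}8\,\sigma_e^*\,\delta L^3.\tag{4.6}$$

Hence $h_{jl}-h_{il}=\frac4L(\log(\sigma^*_{il}/\sigma^*_{jl})+o(1))$. The law of sines, $h_{jl}=2r\sin\chi_i$, then gives

$$\chi_i-\chi_j=\frac{4\sqrt3}{L^2}\Big(\log\frac{\sigma^*_{il}}{\sigma^*_{jl}}+o(1)\Big).$$

The sides differ by $O(1/L)$, so $z_0$ is within $O(1/L)$ of the centroid, and $r^2=\frac19\sum_eh_e^2+o(1)$. By (4.6),

$$e^{-r^2/2}\sim\frac{(2\pi)^{2/3}}{16}\,\delta^{4/3}L^4\,(\sigma^*_{ij}\sigma^*_{il}\sigma^*_{jl})^{4/9}.$$

On substituting in (4.5), the powers of $L$ cancel and the result follows. □

**Proof of Theorem 4.2.** *Approach to the packing.* Let $y^0$ be the initial configuration, and fix a small $r>0$. While $h\geq(1+r)L$, Lemma 3.1 gives $|v|\leq\delta^{1+r}$ and $\Psi^+-\Psi\leq C\delta^{8/7}$. During this phase $x(k)=(1-\delta)^kx(0)+O(\delta^r)$, so the phase lasts $O(\delta^{-1}\log(1/\delta))$ steps.

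At its end the weights are within $\delta^{1/10}$ of $1/N$. Moreover, $\Gamma_k/\ell$ tends to the positive multiple $y^1$ of $y^0$ whose minimal distance is $1+r$. Theorem 3.1(b) applies from that time on.

Near $y^*$, the function $I$ is the sum of $|\sum_iy_i|^2/(2N)$ and a function of the contact lengths, whose gradient at $y^*$ is $\sigma^*>0$. So $y^*$ is a strict local minimizer among packings, modulo rotations. Recall that $I(\mathcal B)$ is finite. If $y^1$ is close enough to $y^*$, the only balanced packings in its component $\mathcal K$ are therefore rotations of $y^*$. Theorem 3.1 and Lemma 4.1 now give the asserted convergence, with $\Gamma^\delta=\sqrt\delta\,x^\delta/(1-\delta)$.

*The angle.* In the steady state put $Q^\delta_{ij}=p_i\hat P^{ij}-p_j\hat P^{ji}$. The weights are preserved, so $\sum_jQ^\delta_{ij}=0$. Since $x'$ is a multiple of $R_{\theta_\delta}x$, Lemma 4.2 gives

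$$\tan\theta_\delta=-\frac{\sum_{i<j}Q_{ij}^\delta\,x_i\wedge x_j}{\sum_{i,j}p_i\hat P^{ij}\,x_i\cdot x_j}.\tag{4.7}$$

The denominator is equivalent to $L^2N^{-1}\sum_i|y_i^*|^2$.

For $i\neq j$, (2.6) gives $\hat P^{ij}=\tau(\sigma_{ij}^*+o(1))$. Set $\nu=\kappa_0\delta^{4/3}/N$ and $\phi_i^\delta=\tau(p_i-1/N)/\nu$. Write $Q_{ij}^\delta=(p_i-p_j)\hat P^{ij}+p_j(\hat P^{ij}-\hat P^{ji})$. Lemma 4.3 yields

$$Q^\delta_{ij}/\nu=(\sigma_{ij}^*+o(1))(\phi_i^\delta-\phi_j^\delta)+s_{ij}+o(1).$$

The Laplacian with conductances $\sigma^*$ is invertible on vectors of sum zero. Since $\sum_jQ^\delta_{ij}=0$, the vector $\phi^\delta$ is bounded and converges to a solution of (4.2). Hence $Q^\delta/\nu\to Q$, and (4.7) gives $\theta_\delta/\delta^{4/3}\to\vartheta(y^*)$. □

## 5. An example: a rotating nine-point grid

It remains to show that $\vartheta$ can be non-zero. Let

$$\mathsf A=\Big(0,-\frac1{\sqrt3}\Big),\qquad \mathsf B=\Big(-1,-\frac1{\sqrt3}\Big),\qquad \mathsf C=\Big(-\frac12,-\frac5{2\sqrt3}\Big),$$

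and let a prime denote rotation by $-2\pi/3$. Let $y^*$ consist of these three points and their images under this rotation and its square. This packing is a pinwheel: a triangle of six discs, with one further disc on each side.

**Corollary 5.1.** *Let $d=2$, $N=9$ and $b(x)=-x$. Let $X_0$ be uniformly distributed on a configuration close enough to $y^*$. For all small $\delta$, the law of $\hat X_k$ has no limit. The grids approach a uniform rotation through the angle $(\vartheta+o(1))\delta^{4/3}$ per step, where*

$$\vartheta=\frac{9}{32(2\pi)^{1/3}}\Big[2\Big(\frac4{27}\Big)^{4/9}\log4-\Big(\frac13\Big)^{4/9}\log3\Big]\approx0.078.$$

**Proof.** The nine points lie on a triangular lattice of unit mesh. They have $15=2\cdot9-3$ contacts, namely the five in the table below and their rotations. The contact triangles are $\mathsf{AA'A''}$, $\mathsf{BAA'}$, $\mathsf{BCA}$ and their rotations. Put

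$$\beta_1=(1/3)^{4/9}\log3,\qquad \beta_2=(4/27)^{4/9}\log4,\qquad t=\beta_1-3\beta_2.$$

| $(i,j)$ | $\sigma^*_{ij}$ | $s_{ij}$ | $Q_{ij}$ | $2\sqrt3\;y_i^*\wedge y_j^*$ |
|---|---|---|---|---|
| $(\mathsf A,\mathsf A')$ | $1$ | $-\beta_1$ | $-\beta_1$ | $-1$ |
| $(\mathsf A',\mathsf B)$ | $1$ | $\beta_1$ | $3t/8$ | $2$ |
| $(\mathsf B,\mathsf A)$ | $1/3$ | $-\beta_2$ | $5t/24$ | $2$ |
| $(\mathsf B,\mathsf C)$ | $1/3$ | $-\beta_2$ | $t/6$ | $4$ |
| $(\mathsf C,\mathsf A)$ | $4/3$ | $0$ | $t/6$ | $1$ |

The stresses satisfy (3.1), because

$$\begin{aligned}\mathsf C&=\tfrac13(\mathsf C-\mathsf B)+\tfrac43(\mathsf C-\mathsf A),\\ \mathsf B&=\tfrac13(\mathsf B-\mathsf C)+\tfrac13(\mathsf B-\mathsf A)+(\mathsf B-\mathsf A'),\\ \mathsf A&=\tfrac13(\mathsf A-\mathsf B)+\tfrac43(\mathsf A-\mathsf C)+(\mathsf A-\mathsf A')+(\mathsf A-\mathsf A'')+(\mathsf A-\mathsf B'').\end{aligned}$$

Consider a linear relation among the gradients of the contact lengths. Its coefficients vanish on the two non-parallel contacts at each point of type $\mathsf C$. They then vanish on the two remaining contacts at each point of type $\mathsf B$, and finally on the central triangle. So $y^*$ is isostatic.

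The values $s_{ij}$ come from (4.1). The potential

$$\phi_{\mathsf A}=0,\qquad \phi_{\mathsf B}=(5\beta_1+9\beta_2)/8,\qquad \phi_{\mathsf C}=t/8,$$

extended by rotation, gives the listed currents, and these satisfy $\sum_jQ_{ij}=0$. Therefore

$$\sum_{i<j}Q_{ij}\,y_i^*\wedge y_j^*=\frac{3}{2\sqrt3}(\beta_1+2t)=\frac{3\sqrt3}2(\beta_1-2\beta_2),\qquad \sum_i|y_i^*|^2=12.$$

Substitution in (4.3) gives the stated value. It is positive, since $\beta_1\approx0.674$ and $\beta_2\approx0.593$. Theorem 4.2 completes the proof. □

*Remark 5.1.* Theorems 3.1 and 4.1 apply when the signal starts from its invariant Gaussian law. Corollary 5.1 uses a different initial law. We have not determined which packing the Gaussian start selects when $d\geq2$, nor whether it can rotate. All our results keep $N$ fixed, and the required smallness of $\delta$ is not explicit.

## Appendix A: Proof of Lemma 2.1

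The grid $x$ has mean squared error at most $\mathbb E|\varepsilon|^2=d$, and hence so does an optimal grid. By the triangle inequality in $L^2$, each $x_i$ is within $K_0=\sqrt d+\sqrt{d/a}$ of an optimal grid. If $h>2K_0$, that grid can be labelled as $x+v$ with $\max_i|v_i|\leq K_0$.

Let $v$ now be any vector with this bound. For $i\neq j$ define

$$m_{ij}=(m^0_{ij},m^1_{ij},m^2_{ij})=\mathbb E\big[(1,\ \varepsilon,\ x_i-x_j+\varepsilon);\ x_i+\varepsilon\in C_j(x+v)\big].$$

Since $\mathbb E\varepsilon=0$, the new weights and the centroid condition (2.2) read

$$p_j^+=p_j+\sum_{i\neq j}(p_im^0_{ij}-p_jm^0_{ji}),\qquad p_j^+v_j=\sum_{i\neq j}(p_im^2_{ij}-p_jm^1_{ji}).\tag{A.1}$$

Let $\tilde m_{ij}$ be the same expectation over the half-space of points closer to $x_j+v_j$ than to $x_i+v_i$. On this half-space $|\varepsilon|\geq h_{ij}/2-C$, and the integrand is $O(|\varepsilon|)$. Thus $\tilde m_{ij}$ is smooth in $(x,v)$. Its derivatives of order at most two are bounded by a polynomial in $h_{ij}$ times $e^{-(h_{ij}/2-C)^2/2}$, and so are $O(e^{-h^2/9})$.

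The difference $\tilde m_{ij}-m_{ij}$ is an integral over the part of the half-space where a third grid point is closer still. There, three grid points lie within $|\varepsilon|+K_0$ of $x_i+\varepsilon$. By (2.7), $|\varepsilon|\geq h/\sqrt3-C$.

The boundary of this region lies in finitely many bisectors of pairs of such points. When $(x,v)$ moves at unit speed, this boundary moves with normal speed $O(|\varepsilon|)$ in the variable $\varepsilon$. Hence $\tilde m_{ij}-m_{ij}$ and its Lipschitz constant are bounded by a polynomial in $h$ times $e^{-(h/\sqrt3-C)^2/2}$, and so are $O(\omega)$.

It follows that (A.1) has the form $v=\Phi(x,p,v)$, where $\Phi$ and its Lipschitz constant are $O(e^{-h^2/9})$. The solution is therefore unique. Both $v$ and $p^+-p$ are $O(e^{-h^2/9})$, together with their Lipschitz constants in $(x,p)$.

We may now replace $m_{ij}(x,v)$ by $\tilde m_{ij}(x,0)$, and $p_j^+v_j$ by $p_jv_j$, at a cost $O(\omega)$ in size and in Lipschitz constant. With $e=(x_j-x_i)/h_{ij}$,

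$$\tilde m_{ij}(x,0)=\Big(q_{ij},\ \big[w(h_{ij})+\tfrac12h_{ij}q_{ij}\big]e,\ \big[w(h_{ij})-\tfrac12h_{ij}q_{ij}\big]e\Big).$$

Substituting in (A.1) gives (2.4) and (2.5). Finally, $\hat P^{ij}=m^0_{ij}(x,v)$ and $\pi_{ij}=m^0_{ij}(x,0)$, so the same bounds give (2.6). □

## References

Benaïm, M. (1999) Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, pp. 1–68. Berlin: Springer-Verlag.

Bochnak, J., Coste, M. and Roy, M.-F. (1998) *Real Algebraic Geometry*. Berlin: Springer-Verlag.

Fiorin, L., Pagès, G. and Sagna, A. (2019) Product Markovian quantization of a diffusion process with applications to finance. *Methodol. Comput. Appl. Probab.*, **21**, 1087–1118.

Graf, S. and Luschgy, H. (2000) *Foundations of Quantization for Probability Distributions*, Lecture Notes in Math. 1730. Berlin: Springer-Verlag.

Graham, R.L. and Sloane, N.J.A. (1990) Penny-packing and two-dimensional codes. *Discrete Comput. Geom.*, **5**, 1–11.

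Hendrickx, J.M. and Tsitsiklis, J.N. (2013) Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control*, **58**, 214–218.

Kalogerias, D.S. and Petropulu, A.P. (2016) Grid based nonlinear filtering revisited: recursive estimation & asymptotic optimality. arXiv:1604.02631.

Lemaire, V., Montes, T. and Pagès, G. (2020) Stationary Heston model: calibration and pricing of exotics using product recursive quantization. arXiv:2001.03101.

Maury, B. and Venel, J. (2011) A discrete contact model for crowd motion. *ESAIM Math. Model. Numer. Anal.*, **45**, 145–168.

Pagès, G. and Pham, H. (2005) Optimal quantization methods for nonlinear filtering with discrete-time observations. *Bernoulli*, **11**, 893–932.

Pagès, G., Pham, H. and Printems, J. (2004) An optimal Markovian quantization algorithm for multi-dimensional stochastic control problems. *Stoch. Dyn.*, **4**, 501–545.

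Pagès, G. and Sagna, A. (2015) Recursive marginal quantization of the Euler scheme of a diffusion process. *Appl. Math. Finance*, **22**, 463–498.

Pagès, G. and Sagna, A. (2018) A general weak and strong error analysis of the recursive quantization with an application to jump diffusions. arXiv:1808.09755.

Sloane, N.J.A., Hardin, R.H., Duff, T.D.S. and Conway, J.H. (1995) Minimal-energy clusters of hard spheres. *Discrete Comput. Geom.*, **14**, 237–259.
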